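# Sharp Margins of the Independent-Link Uncertainty Set for Multiagent Systems with Locally Correlated Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe, Datar and Werner certify mean-square stability of a multiagent system for all mixtures of independent links with success probabilities in an interval $[\rho_l,\rho_u]$. They leave open how much correlation this uncertainty set contains. We answer this question for strictly positive Markov random fields on an arbitrary interference graph, assuming only bounds on the conditional success probabilities. The answer is governed by Shearer's threshold $s$ from the Lovász local lemma. For $\rho_u=1$, the set contains all such fields with conditional success probabilities at least $p$ if and only if $\rho_l/(1-\rho_l)\le s\,p/(1-p)$. For a two-sided interval of normalised width $\delta$, the margin lies between $\delta^{1/s}$ and $\delta^{\omega}$, where $\omega$ is the clique number. Both exponents are optimal for every graph. For bounded degree, this gives explicit stability margins that do not depend on the number of agents. The sharpness statements concern the uncertainty set, and a particular system may be stable outside it.

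## I. Introduction

Agents that communicate over a wireless network lose packets, and nearby links rarely lose them independently. Scalable analysis, on the other hand, depends on splitting a multiagent system (MAS) into small parts [2]. Correlations can be handled through the covariance matrix of the links [3] or the transition probability matrix (TPM) of the whole network [4], but both descriptions grow with the network.

Hespe, Datar and Werner [1] avoid this growth. Their linear matrix inequality (LMI) test involves only independent links, and by convexity it covers all mixtures of them. They prove that this uncertainty set has non-empty relative interior, and they ask for an explicit lower bound on the resulting robustness margin.

The closest earlier results come from information theory. If $\rho_u=1-\rho_l$, a distribution belongs to the uncertainty set exactly when it is the modulo-2 sum of some binary field and independent noise of weight $\rho_l$. Gray [5] found the largest such weight for symmetric Markov chains. Hajek and Berger [6] proved that it is positive for Markov random fields of bounded degree whose conditional probabilities stay away from 0 and 1. Newman [7] improved their estimates using zero-free regions of partition functions. A size-independent bound thus goes back to [6], although to our knowledge the optimal constant for a given graph has not been determined. A related question, when a quantum Gibbs state is a mixture of product states, is treated in [8] and with a sharp threshold in [9]. Those works assume weak interactions.

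The current paper identifies the optimal constant as Shearer's threshold [10], with no weakness assumption. The induction over subsets follows Shearer and Scott–Sokal [11]. The ingredient that makes it applicable is an inequality for two links, Lemma 2.

Section II sets up the model. Section III proves the main lower bound, and Section IV shows how far it can be improved. Section V treats two examples, and Section VI concludes.

### A. Contribution

Consider strictly positive loss distributions that are Markov with respect to a given interference graph, with Shearer threshold $s$ and clique number $\omega$. The results are:

1. The lower bound $\delta^{1/s}$ on the margin, for every interval width $\delta\in(0,1)$ (Theorem 4).
2. An exact criterion for intervals with $\rho_u=1$, and optimality of the exponent $1/s$ as $\delta\to1$ (Theorem 5).
3. The upper bound $\delta^\omega$, whose exponent is optimal as $\delta\to0$ (Theorem 7).

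If links interfere when they share an agent and the largest number of links per agent is $\Delta\ge3$, the margin equals $\delta^\Delta$ up to a factor $15\Delta^2$, for every $\delta$ and every number of agents (Proposition 10).

### B. Definitions & Notation

The odds of a probability $p$ are $o(p):=p/(1-p)$. The norm $\|\cdot\|$ of a function is its largest absolute value, and inequalities between functions are pointwise.

Let $\mathcal H$ be a graph on a finite non-empty set $\mathcal E$. We write $\mathcal N(e)$ for the neighbours of $e$, $\mathcal N[e]:=\mathcal N(e)\cup\{e\}$, $d$ for the maximum degree and $\omega$ for the size of a largest clique. For $S\subseteq\mathcal E$, set

$$Z_S(x):=\sum_{I\subseteq S\ \text{independent in }\mathcal H}(-x)^{|I|}.$$

*Shearer's threshold* $s$ is the smallest positive root of $Z_{\mathcal E}$. For $d\ge2$ it satisfies [10], [11]

$$s\ge\frac{(d-1)^{d-1}}{d^d}\ge\frac1{3d}.\tag{1}$$

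## II. Multiagent Systems with Locally Correlated Packet Loss

### A. System & Uncertainty Model

As in [1], $N$ agents communicate over an undirected graph $\mathcal G^0$ with a set $\mathcal E$ of $m$ links. A mode is a vector $\theta\in\{0,1\}^{\mathcal E}$, where $\theta_e=1$ means that link $e$ delivers its packet. The modes form a Markov chain $\{\sigma_k\}$ with TPM $\Gamma$. The state follows the Markov jump linear system (MJLS)

$$x_{k+1}=A_{\sigma_k}x_k,\qquad A_\theta=I_N\otimes A^d+L_\theta\otimes A^c,\tag{2}$$

where $L_\theta$ is the Laplacian of the delivering links.

For a closed interval $\mathcal I\subseteq[0,1]$, let $\mathcal U(\mathcal I)$ be the convex hull of all product distributions with success probabilities in $\mathcal I$. A product distribution is affine in each probability, so $\mathcal U(\mathcal I)$ is generated by the $2^m$ products that use only the endpoints of $\mathcal I$. We call these its vertices.

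By [1, Theorem 3], feasibility of a set of LMIs of single-agent size implies that (2) is mean-square stable for every $\Gamma$ whose rows lie in $\mathcal U([\rho_l,\rho_u])$. This condition does not couple the rows, so it suffices to study a single row $\mu$.

### B. Interference Graphs & Robustness Margin

The *conditional probabilities* of a strictly positive distribution $\mu$ are the numbers $\mu(\theta_e=1\mid\theta_f,\ f\ne e)$, over all links $e$ and all states of the other links.

**Definition 1.** Let $\mathcal H$ be a graph on the set of links. A distribution is *$\mathcal H$-Markov* if it is strictly positive and the conditional probability of each link $e$ depends only on the links in $\mathcal N(e)$.

For a centre $c>0$ and a width $r\in[0,1)$, define

$$\mathcal I_c(r):=\Big\{p:\ c\,\frac{1-r}{1+r}\le o(p)\le c\,\frac{1+r}{1-r}\Big\}.$$

Every interval with $0<\rho_l<\rho_u<1$ equals $\mathcal I_c(\delta)$ for exactly one pair $(c,\delta)$. If it is symmetric about $1/2$, then $c=1$ and $\delta=\rho_u-\rho_l$.

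**Definition 2.** Given $\mathcal H$ and $\delta\in(0,1)$, a width $r$ is *admissible* if every $\mathcal H$-Markov distribution with conditional probabilities in $\mathcal I_c(r)$ lies in $\mathcal U(\mathcal I_c(\delta))$. The *margin* $r^*(\mathcal H,\delta)$ is the supremum of the admissible widths.

The width $r=0$ describes independent links with odds $c$. Any width below an admissible one is admissible.

Admissibility does not depend on $c$. To see this, multiply $\mu(\theta)$ by $c^{-\sum_e\theta_e}$ and renormalise. This invertible operation divides all conditional odds by $c$ and preserves the Markov property. It also maps $\mathcal U(\mathcal I_c(\delta))$ onto $\mathcal U(\mathcal I_1(\delta))$. In proofs about two-sided intervals we therefore take $c=1$, and we use the variables $\xi_e:=2\theta_e-1$ and $\xi_C:=\prod_{e\in C}\xi_e$.

## III. A Local Lemma for the Uncertainty Set

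### A. Removing Independent Noise

Let $F_e$ act on functions of $\xi$ by flipping the sign of $\xi_e$. For $\tau>0$, define

$$z:=\tanh\tau,\qquad D_e:=I-zF_e,\qquad D_S:=\prod_{e\in S}D_e.$$

These operators commute. The following criterion is the standard inversion of a binary symmetric channel (cf. [6], [7] and [1, Lemma 4]).

**Lemma 1.** *Let $\delta=\exp(-2\tau)$. A distribution $\mu$ lies in $\mathcal U(\mathcal I_1(\delta))$ if and only if $D_{\mathcal E}\mu\ge0$.*

*Proof.* Since $z=(1-\delta)/(1+\delta)$, we have $D_e(1\pm\delta\xi_e)=(1-z)(1\pm\xi_e)$. Hence $D_{\mathcal E}$ maps the vertices $\prod_e(1\pm\delta\xi_e)/2$ to the $2^m$ point masses, multiplied by $(1-z)^m$. The vertices therefore form a basis, in which $\mu$ has coordinates $(1-z)^{-m}D_{\mathcal E}\mu$. These sum to one because $\mu$ and the vertices have total mass one. ∎

We will apply the operators $D_e$ one at a time and track how much more noise can be removed from each remaining link.

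**Definition 3.** A function $w>0$ *has depth $\ell>0$ at $e$* if $w\ge\tanh(\ell)\,F_ew$.

Depth is a lower bound, so depth $\ell$ implies every smaller depth. The conditional probabilities of $\mu$ lie in $\mathcal I_1(\exp(-2\ell))$ exactly when $\mu$ has depth $\ell$ at every link. On this scale, removing noise from one link has a multiplicative cost at any other.

**Lemma 2.** *Let $e\ne f$. Suppose that $w>0$ has depth $a>\tau$ at $f$ and depth $b$ at $e$. Then $D_fw>0$, and $D_fw$ has depth $b(1-\tau/a)$ at $e$.*

*Proof.* For $\lambda\in(0,1)$, the function

$$x\mapsto\frac{\tanh(\lambda x)}{\tanh x}\tag{3}$$

is increasing on $(0,\infty)$, because its logarithmic derivative is

$$\frac1x\Big(\frac{2\lambda x}{\sinh 2\lambda x}-\frac{2x}{\sinh2x}\Big)>0.$$

Put $A:=\tanh a$ and $B:=\tanh b$. Positivity follows from $D_fw\ge(A-z)F_fw>0$.

Now fix $\xi$ and scale $w$ so that $w(\xi)=1$. Let $u$, $v$ and $y$ be the values at $\xi$ of $F_fw$, $F_ew$ and $F_eF_fw$. The depth assumptions give

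$$u\le1/A,\qquad v\le1/B,\qquad y\ge Av,\qquad y\ge Bu.$$

We must show that

$$R:=\frac{1-zu}{v-zy}\ge\tanh\big(b(1-\tau/a)\big),$$

where numerator and denominator are positive.

First let $a\ge b$. Using $u\le1/A$, $y\ge Av$ and $v\le1/B$,

$$R\ge B\,\frac{1-z/A}{1-zA}=\tanh b\;\frac{\tanh(a-\tau)}{\tanh a}.$$

The claim follows from the monotonicity of (3) with $\lambda=1-\tau/a$.

Next let $a<b$. Using $v\le1/B$ and $y\ge Bu$, we get $R\ge B(1-zu)/(1-zB^2u)$. This expression decreases in $u$, so $u\le1/A$ yields

$$R\ge\frac{B-q}{1-qB},\qquad q:=\frac{zB}{A}.$$

Monotonicity of (3) with $\lambda=\tau/a$ gives $q\le\tanh(b\tau/a)$. The last fraction decreases in $q$, and hence $R\ge\tanh(b-b\tau/a)$. ∎

### B. Lower Bound on the Margin

Directly from the definition of $Z_S$,

$$Z_S=Z_{S\setminus\{f\}}-xZ_{S\setminus\mathcal N[f]}\quad(f\in S),\qquad Z_S'=-\sum_{f\in S}Z_{S\setminus\mathcal N[f]}.\tag{4}$$

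The next facts are known [10], [11]. We include the short proof.

**Lemma 3.** *The threshold $s$ exists and $s\le1$. Every $Z_S$ is positive on $[0,s)$. There is a set $U\subseteq\mathcal E$ such that $Z_U(x)<0$ for all $x>s$ sufficiently close to $s$.*

*Proof.* Let $s_0$ be the smallest positive number at which some $Z_S$ vanishes. Singletons show that $s_0\le1$. At $s_0$ all $Z_S$ are non-negative, so by (4) they do not increase when $S$ grows. Thus $Z_{\mathcal E}(s_0)=0$ and $s=s_0$. Choose $U$ minimal with $Z_U(s)=0$. Then $U\neq\emptyset$, and (4) gives $Z_U'(s)<0$. ∎

**Theorem 4.** *Let $0<r<1$. Every $\mathcal H$-Markov distribution with conditional probabilities in $\mathcal I_c(r)$ lies in $\mathcal U(\mathcal I_c(r^s))$. Equivalently, $\delta^{1/s}$ is admissible for every $\delta\in(0,1)$.*

*Proof.* Take $c=1$ and write $r=\exp(-2\ell)$, so that the distribution $\mu$ has depth $\ell$ at every link. Fix $x\in(0,s)$, set $\tau:=x\ell$, and evaluate all $Z_S$ at $x$. We prove by induction on $|S|$ that

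$$D_S\mu>0,\quad\text{and }D_S\mu\text{ has depth }\ \ell\,\frac{Z_S}{Z_{S\setminus\mathcal N(e)}}\ \text{ at every }e\notin S.\tag{5}$$

For $S=\emptyset$ this is the assumption.

Let $S\ne\emptyset$, take any $f\in S$, and put $T:=S\setminus\{f\}$. By induction, $D_T\mu$ has depth $a:=\ell Z_T/Z_{T\setminus\mathcal N(f)}$ at $f$. By (4) and Lemma 3,

$$1-\frac\tau a=\frac{Z_T-xZ_{T\setminus\mathcal N(f)}}{Z_T}=\frac{Z_S}{Z_T}>0.\tag{6}$$

Thus $a>\tau$, and $D_S\mu=D_fD_T\mu>0$.

Now let $e\notin S$, and suppose first that $e$ has no neighbour in $S$. By the Markov property, $F_e\mu=\psi\mu$ for a function $\psi$ that depends only on $\mathcal N[e]$. Both $F_e$ and multiplication by $\psi$ commute with $D_S$, so $F_eD_S\mu=\psi D_S\mu$. Hence $D_S\mu$ has depth $\ell$ at $e$, as (5) requires.

Otherwise choose $f\in S\cap\mathcal N(e)$ in the argument above. By induction, $D_T\mu$ has depth $b:=\ell Z_T/Z_{T\setminus\mathcal N(e)}$ at $e$. Lemma 2 and (6) show that $D_S\mu$ has depth $\ell Z_S/Z_{T\setminus\mathcal N(e)}$ at $e$. Since $T\setminus\mathcal N(e)=S\setminus\mathcal N(e)$, this proves (5).

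Finally, take $S=\mathcal E$ and let $x\uparrow s$. By continuity, $D_{\mathcal E}\mu\ge0$ for $\tau=s\ell$. Lemma 1 applies with $\delta=\exp(-2s\ell)=r^s$. ∎

## IV. Limits of the Uncertainty Set

### A. Wide and One-Sided Intervals

Shearer's threshold cannot be improved on any graph. The extremal distributions are those in which neighbouring links almost never fail together. For intervals with $\rho_u=1$, as used for consensus in [1, Proposition 7], they lead to an exact criterion.

**Theorem 5.** *For every graph $\mathcal H$, the following hold.*

*i) Let $p,\rho_l\in(0,1)$. The set $\mathcal U([\rho_l,1])$ contains all $\mathcal H$-Markov distributions with conditional probabilities at least $p$ if and only if*

$$o(\rho_l)\le s\,o(p).$$

*ii) The margin satisfies*

$$\lim_{\delta\to1}\frac{\log r^*(\mathcal H,\delta)}{\log\delta}=\frac1s.$$

*Proof.* We begin with sufficiency in i). A strictly positive $\mu$ with conditional probabilities at least $p$ has them in some interval $[p,p']$ with $p<p'<1$. Write this interval as $\mathcal I_c(\exp(-2\ell))$, so that $o(p)=c\tanh\ell$. By Theorem 4, $\mu$ is a mixture of products whose success odds are at least

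$$c\tanh(s\ell)\ge cs\tanh\ell=s\,o(p)\ge o(\rho_l).$$

The first inequality uses concavity of $\tanh$ and $s\le1$.

For the negative statements, write $\mu(S)$ for the probability that exactly the links in $S$ fail. With $U$ from Lemma 3, define the linear functional

$$\Phi(\mu):=\sum_{S\subseteq U}\big(-o(\rho_l)\big)^{|S|}\mu(S).$$

On a product with success probabilities $q_e\ge\rho_l$, its value is

$$\prod_{e\notin U}q_e\prod_{e\in U}\big(q_e-o(\rho_l)(1-q_e)\big)\ge0.$$

Hence $\Phi\ge0$ on $\mathcal U([\rho_l,\rho_u])$ for every $\rho_u$.

Let $n(S)$ count the edges of $\mathcal H$ inside $S$. For $K>0$ and $\varepsilon\in(0,1)$, consider

$$\mu_{K,\varepsilon}(S)\propto K^{|S|}\varepsilon^{n(S)}.$$

This distribution is $\mathcal H$-Markov: a link with $j$ failing neighbours has conditional failure odds $K\varepsilon^j$. If $\varepsilon\to0$ and $o(\rho_l)K\to x$, then

$$\frac{\Phi(\mu_{K,\varepsilon})}{\mu_{K,\varepsilon}(\emptyset)}=\sum_{S\subseteq U}\big(-o(\rho_l)K\big)^{|S|}\varepsilon^{n(S)}\longrightarrow Z_U(x).\tag{7}$$

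For necessity in i), suppose that $x:=o(\rho_l)/o(p)>s$. Lowering $\rho_l$ enlarges the uncertainty set, so we may assume that $x$ is close enough to $s$ for $Z_U(x)<0$. With $K=1/o(p)$, all conditional probabilities of $\mu_{K,\varepsilon}$ are at least $p$. By (7), it lies outside $\mathcal U([\rho_l,1])$ for small $\varepsilon$.

For ii), take $c=1$ and $\delta=\exp(-2\tau)$, so that $o(\rho_l)=\tanh\tau$. Fix $x>s$ with $Z_U(x)<0$, and set

$$K:=\coth(\tau/x),\qquad\varepsilon:=K^{-2/m}.$$

All conditional odds of $\mu_{K,\varepsilon}$ lie in $[1/K,K]$, so its conditional probabilities lie in $\mathcal I_1(\delta^{1/x})$. As $\delta\to1$, we have $\varepsilon\to0$ and $K\tanh\tau\to x$. By (7), the width $\delta^{1/x}$ is not admissible for $\delta$ near 1. Together with Theorem 4, this gives $\delta^{1/s}\le r^*\le\delta^{1/x}$ for such $\delta$. Letting $x\downarrow s$ completes the proof. ∎

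*Remark.* In the language of [6], [7], an $\mathcal H$-Markov field with conditional probabilities in $[\alpha,1-\alpha]$ contains independent noise of weight

$$\tfrac12\big(1-(1-2\alpha)^s\big)\ge s\alpha.$$

By Theorem 5 ii), no factor larger than $s$ works for all $\alpha$, on any graph.

### B. Narrow Intervals

For narrow intervals, cliques become the obstacle. To match this obstacle from below we use a high-temperature estimate of a familiar kind, proved by a ratio induction in the spirit of Dobrushin [12] and Weitz [13].

**Lemma 6.** *Let $k\ge2$ and $w=\prod_j(1+g_j)$, where $\|g_j\|<1$ and $g_j$ depends only on a set $C_j$ of at most $k$ links. Suppose that*

$$\sum_{j:\,e\in C_j}\|g_j\|\le\frac{\delta^k}{3k}\qquad\text{for all }e\in\mathcal E.$$

*Then the distribution proportional to $w$ lies in $\mathcal U(\mathcal I_1(\delta))$.*

*Proof.* Fix $\zeta\in\{-1,1\}^{\mathcal E}$ and define

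$$\langle w\rangle:=\sum_\xi w(\xi)\prod_e\frac{1+\zeta_e\xi_e/\delta}{2}.$$

This is a positive multiple of $(D_{\mathcal E}w)(\zeta)$, so by Lemma 1 it suffices to show $\langle w\rangle>0$.

Let $w_e^\pm$ be $w$ with $\xi_e$ frozen at $\pm\zeta_e$, and put $\pi_\pm:=(1\pm1/\delta)/2$. Then $\langle w\rangle=\pi_+\langle w_e^+\rangle+\pi_-\langle w_e^-\rangle$. With $\gamma:=\delta(1-1/k)$, we prove that

$$\langle w\rangle>0,\qquad|\pi_+|\langle w_e^+\rangle+|\pi_-|\langle w_e^-\rangle\le\langle w\rangle/\gamma\quad\text{for all }e.\tag{8}$$

We use induction on the size $\sum_j|C_j|$. Freezing a link or deleting a factor preserves the hypotheses and does not increase the size.

If $e$ lies in no $C_j$, the second inequality follows from the first, since $|\pi_+|+|\pi_-|=1/\delta$. This settles size zero, where $w$ is a positive constant. It remains to prove both inequalities using a link $e$ that lies in some $C_j$.

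Let $w'$ be a product of smaller size that satisfies the hypotheses, and let $g$ depend on at most $k-1$ links. Expanding over these links and applying (8) repeatedly gives

$$|\langle gw'\rangle|\le\|g\|\,\gamma^{1-k}\langle w'\rangle.\tag{9}$$

Start from the product of the factors with $e\notin C_j$, and build $w_e^\pm$ by inserting the remaining frozen factors one at a time. All these products have smaller size than $w$. By (9), inserting factor $j$ multiplies $\langle\cdot\rangle$ by a number in $[1-x_j,1+x_j]$, where $x_j:=\|g_j\|\gamma^{1-k}$. Since $(1-1/k)^{1-k}<3$, these $x_j$ sum to at most $\delta/k$. By subadditivity of $\tanh$, the number

$$\beta:=\frac{\langle w_e^+\rangle-\langle w_e^-\rangle}{\langle w_e^+\rangle+\langle w_e^-\rangle}$$

therefore satisfies $|\beta|\le\tanh\big(\sum_j\operatorname{artanh}x_j\big)\le\delta/k$.

Put $M:=(\langle w_e^+\rangle+\langle w_e^-\rangle)/(2\delta)>0$. Then $\langle w\rangle=M(\delta+\beta)>0$, and the left side of the second inequality in (8) equals $M(1+\delta\beta)$. Finally,

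$$\frac{\delta+\beta}{1+\delta\beta}\ge\frac{\delta-\delta/k}{1-\delta^2/k}\ge\gamma,$$

which proves (8). ∎

**Theorem 7.** *For every graph $\mathcal H$ and every $\delta\in(0,1)$,*

$$\frac{\delta^\omega}{3\omega2^d}\le r^*(\mathcal H,\delta)\le\delta^\omega.$$

*In particular, $\log r^*(\mathcal H,\delta)/\log\delta\to\omega$ as $\delta\to0$.*

*Proof.* Let $C$ be a largest clique. The distribution $2^{-m}(1+r\xi_C)$ is $\mathcal H$-Markov, has conditional probabilities in $\mathcal I_1(r)$, and gives $\xi_C$ the mean $r$. On $\mathcal U(\mathcal I_1(\delta))$ this mean is at most $\delta^\omega$. This proves the upper bound.

If $\omega=1$, then $s=1$ and the lower bound follows from Theorem 4. Let $\omega\ge2$, and let $\mu$ be $\mathcal H$-Markov with conditional probabilities in $\mathcal I_1(r)$. Expand $\log\mu=\sum_{C\subseteq\mathcal E}J_C\xi_C$. Half the conditional log-odds of link $e$ equals

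$$h_e=\sum_{C\ni e}J_C\,\xi_{C\setminus\{e\}},\qquad\|h_e\|\le\eta:=\operatorname{artanh}r.\tag{10}$$

Since $h_e$ depends only on $\mathcal N(e)$, the coefficient $J_C$ vanishes unless $C$ is a clique. Each $J_C$ with $e\in C$ is a Fourier coefficient of $h_e$, so $|J_C|\le\eta$.

Thus $\mu$ is proportional to the product of $1+\tanh(J_C)\xi_C$ over the non-empty cliques, with $|\tanh J_C|\le r$. Each link lies in at most $2^d$ cliques. Lemma 6 with $k=\omega$ gives the lower bound. ∎

*Remark.* Without any locality assumption, $\mathcal H$ is complete and $1/s=\omega=m$. Theorems 4 and 7 then give exactly $r^*=\delta^m$. Hence the interior-point property of [1, Theorem 6] admits no size-independent version for unrestricted correlations.

### C. Consequences for Stability

**Corollary 8.** *Suppose that the LMIs of [1, Theorem 3] are feasible for $[\rho_l,\rho_u]=\mathcal I_c(\delta)$. Let each row of $\Gamma$ be Markov with respect to a graph with Shearer threshold at least $s$, with conditional probabilities in $\mathcal I_c(\delta^{1/s})$. Then (2) is mean-square stable. For graphs of degree at most $d$, with $d\ge2$, the width $\delta^{3d}$ suffices for every $N$.*

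*Proof.* By Theorem 4, every row lies in $\mathcal U([\rho_l,\rho_u])$. The last claim follows from (1). ∎

The rows and their interference graphs may depend arbitrarily on the previous mode, so temporal correlation is included. Conversely, stability on the uncertainty set does not by itself extend to any distribution outside it.

**Proposition 9.** *Let $\mu\notin\mathcal U(\mathcal I)$. There is a scalar MJLS $x_{k+1}=a_{\sigma_k}x_k$ that is mean-square stable for every TPM with rows in $\mathcal U(\mathcal I)$, but unstable when all rows equal $\mu$.*

*Proof.* By strict separation, some function $\varphi$ of the mode has a larger mean under $\mu$ than its largest mean over $\mathcal U(\mathcal I)$. After adding a constant and scaling, $\varphi>0$ and

$$\max_{\nu\in\mathcal U(\mathcal I)}\mathbb E_\nu[\varphi]<1<\mathbb E_\mu[\varphi].$$

Set $a_\theta:=\sqrt{\varphi(\theta)}$. After the first step, $\mathbb E[x_k^2]$ decays geometrically in the first case and grows geometrically in the second, for $x_0\ne0$. ∎

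*Remark.* This MJLS need not have the structure (2). Theorems 5 and 7 limit what can be deduced from the uncertainty set alone. They do not exclude larger margins obtained from the dynamics of a particular MAS.

## V. Application Examples

### A. Interference at Shared Agents

Suppose that two links interfere when they share an agent, so that $\mathcal H$ is the line graph of $\mathcal G^0$. Let $\Delta$ be the maximum degree of $\mathcal G^0$. Let $\varrho$ be the largest root of its matching polynomial $\sum_j(-1)^jm_jx^{N-2j}$, where $m_j$ counts the matchings with $j$ links. Heilmann and Lieb [14] proved that all roots are real and that $\varrho^2\le4(\Delta-1)$ for $\Delta\ge2$.

**Proposition 10.** *For the line graph, $s=\varrho^{-2}$. If $\Delta\ge3$, then for all $\delta\in(0,1)$,*

$$\max\Big\{\delta^{\varrho^2},\ \frac{\delta^\Delta}{15\Delta^2}\Big\}\le r^*(\mathcal H,\delta)\le\delta^\Delta.$$

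*Proof.* The independent sets of $\mathcal H$ are the matchings of $\mathcal G^0$. The matching polynomial is therefore $x^NZ_{\mathcal E}(x^{-2})$, which gives $s=\varrho^{-2}$.

A clique of $\mathcal H$ is either a triangle of $\mathcal G^0$ or a subset of the set $\mathcal E_i$ of links at some agent $i$. Hence $\omega=\Delta$ for $\Delta\ge3$. By Theorems 4 and 7, only the second lower bound remains.

Use the expansion from the proof of Theorem 7, and group the terms at each agent as

$$\varphi_i:=\sum_{C\subseteq\mathcal E_i,\ |C|\ge2}J_C\xi_C.$$

No term appears at two agents. For $e\in\mathcal E_i$, the coefficient of $\xi_e$ in $\varphi_i$ is the uniform average of $h_e$ over the links outside $\mathcal E_i$, minus $J_{\{e\}}$. By (10), its norm is at most $2\eta$.

Average $\varphi_i$ over its at most $\Delta$ variables, one at a time. Each step changes the function by at most $2\eta$, and the final result is zero. Thus $\|\varphi_i\|\le2\Delta\eta$, and

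$$\frac{\exp\varphi_i}{\cosh(2\Delta\eta)}=1+g_i,\qquad\|g_i\|\le\tanh(2\Delta\eta)\le2\Delta r.$$

Each link appears in two such factors, one singleton factor and at most $\Delta-1$ triangle factors. The corresponding norms sum to at most $5\Delta r$. Lemma 6 with $k=\Delta$ applies when $r\le\delta^\Delta/(15\Delta^2)$. ∎

### B. Fitting an Interval for a Platoon

In [1, Section V-B], intervals are fitted to a TPM by repeatedly solving a linear program with $4^m$ variables. For rows that are Markov with respect to a known graph, Theorem 4 provides a valid interval from the extreme conditional probabilities alone.

Consider a platoon, where $\mathcal G^0$ is a path and $\mathcal H$ is its line graph. The matching polynomial is a Chebyshev polynomial with $\varrho=2\cos(\pi/(N+1))$. Hence $s$ decreases to $1/4$ as $N$ grows.

By Theorem 5 i), the interval $[\rho_l,1]$ covers all $\mathcal H$-Markov rows with conditional probabilities at least $p$, for all platoon lengths, if and only if

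$$\rho_l\le\frac{p}{4-3p}.$$

For $p=0.9$, the best possible value is $\rho_l=9/13$.

If the conditional probabilities lie in $[0.8,0.9]=\mathcal I_6(0.2)$, then $\mathcal I_6(0.2^{1/4})\subset[0.54,0.97]$ suffices for every length. Without the Markov property, the smallest interval with the same centre that covers all such rows is $\mathcal I_6(0.2^{1/m})$, whose endpoints tend to 0 and 1.

## VI. Conclusions

For strictly positive Markov random fields, this paper has given the explicit robustness margin asked for in [1] and determined its limits. Shearer's threshold describes the uncertainty set exactly for one-sided intervals and gives the optimal exponent for wide ones. The clique number gives the optimal exponent for narrow intervals. The margin is bounded below independently of the number of agents when the interference degree is bounded, and it decays exponentially in the number of links when correlations are unrestricted. Its exact value for general graphs at intermediate widths remains open.
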